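# On the Limits of Separation in Deep Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for equivariant networks turn separation into approximation at the cost of one extra layer. We ask whether a stronger notion of separation could make this layer unnecessary, and show that it cannot. We study permutation-invariant networks with two hidden layers on clouds of $m$ points in $\mathbb R^n$, $n\ge3$, whose filters are $r>2mn$ random orthonormal frames. Almost surely, these networks interpolate every finite invariant dataset, with a sup-norm bound independent of its size. Yet they explain asymptotically at most a fraction $r/(m!)^{n-1}$ of the variance of a random invariant polynomial. For $m\ge4$, they are all uncorrelated with one explicit polynomial of degree six. The exponent of this gap is asymptotically optimal among architectures with two hidden layers. Moreover, almost every such architecture has a *universal twin*: an additive equivariant bijection of the inputs matches the separation relations of the two architectures at every neuron. Hence the isomorphism type of these relations does not determine universality.

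## 1 Introduction

Equivariant networks build a symmetry of the data into each layer. This can restrict a model more than the symmetry requires, and the restriction is usually measured by *separation*, that is, by which pairs of inputs the model distinguishes. Separation is easier to compute than approximation power, so it matters how much of the second can be deduced from the first.

Pacini et al. (2026) give a general answer. With an added readout layer, an invariant architecture approximates every continuous function compatible with its separation relation. For equivariant outputs they refine this relation to *entry-wise separation*, which records one relation per output neuron. They then prove universality one layer after these relations stabilize.

Both theorems spend an extra layer. Shallow networks show that the layer cannot simply be deleted (Pacini et al., 2025b). However, the failure of a shallow network is always visible on a finite set of inputs. This suggests refining separation once more. One could test finite sets in place of pairs, require bounded interpolants, or record how the relations of all hidden neurons fit together. One could also settle for approximating most targets.

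We show that all these improvements fail, for a simple family of point-cloud networks with random filters. The mechanism is the one behind the Hausdorff–Banach–Tarski paradox. Generic rotations satisfy the same algebraic relations as generic Lorentz transformations. Separation depends only on this algebra, whereas approximation is also sensitive to the fact that rotations preserve a probability measure.

Our contributions are the following.

- We construct networks that interpolate every finite invariant dataset with bounded interpolants (Theorem 2), yet explain only a factorially small part of a typical target (Theorem 1).
- We show that their separation relations, at all neurons simultaneously, are isomorphic to those of a universal architecture (Theorem 3).
- We prove that the depth of the example is minimal and that its approximation gap is essentially the largest possible at that depth (Theorem 4).

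## 2 Related Work

Separation for networks on permutation representations was characterized by Pacini et al. (2025a). Pacini et al. (2025b) describe shallow universality classes by differential operators, and find shallow architectures with equal separation but different approximation power. Shayestehfar (2026) determines, degree by degree, which polynomial interactions one nonlinear layer produces. Outside the equivariant setting, Cheng et al. (2023) construct volume-preserving control systems that interpolate all finite data without being universal.

Our universality classes are closed sums of function algebras. For two algebras, density was characterized by Marshall & O'Farrell (1983), and it is classical that finite obstructions do not account for all failures. Ismailov (2020) surveys the area. The closest earlier result is due to Sternfeld (1986), who shows that three or more maps on a compact metric space can separate points uniformly without separating measures uniformly. We obtain such a gap for almost every member of a family of neural architectures, determine its extremal size, and show that it occurs between architectures with isomorphic separation relations.

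The proofs borrow three ideas. The majority argument of Lemma 2 comes from Kolmogorov (1957). The dimension count in Proposition 1 is of the kind used for sorted projections by Dym & Gortler (2022). Re-embedding a field of coefficients to make a bounded matrix group unbounded is the device of Tits (1972). The sets produced by combining them are paradoxical in the manner of Hausdorff (1914).

## 3 Preliminaries

### 3.1 Groups and Equivariance

Let $G$ be a finite group and $V$ a permutation representation of dimension $N$. For a finite group $\Gamma$ acting linearly on $V$, let $\mathcal C_\Gamma(V)$ be the space of continuous invariant functions and set $R_\Gamma f=|\Gamma|^{-1}\sum_{\gamma}f\circ\gamma$. Closures refer to uniform convergence on compact sets.

Let $\mathcal P_k^\Gamma$ be the space of invariant polynomials of degree at most $k$. By Molien's formula, its dimension is the coefficient of $t^k$ in $|\Gamma|^{-1}\sum_\gamma((1-t)\det(1-t\gamma))^{-1}$. For a faithful action only the identity contributes a pole of order $N+1$, so

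$$\dim\mathcal P_k^\Gamma\sim\frac{k^N}{N!\,|\Gamma|}\qquad(k\to\infty).\tag{1}$$

### 3.2 Layer Spaces and Equivariant Neural Networks

We use the framework of Pacini et al. (2026). The activation $\sigma:\mathbb R\to\mathbb R$ is any continuous non-polynomial function, applied point-wise.

**Definition 1 (Layer Spaces and Networks).** Let $X$ be a finite $G$-set. A *layer space* with values in $\mathbb R^X$ is the span of finitely many equivariant linear maps, its *generators*, and of the constant maps $\mathbb 1_O$ for all orbits $O\subseteq X$. A *network* with layer spaces $M_1,\dots,M_d$ is a composition $\phi^d\circ\sigma\circ\dots\circ\sigma\circ\phi^1$. Its input and output have one channel, and its hidden layers have any number of channels. Each output channel of $\phi^i$ is a sum of elements of $M_i$ applied to the input channels.

We write $I$ for the space of invariant affine maps $\mathbb R^X\to\mathbb R$, and $L$ for the affine maps $\mathbb R\to\mathbb R$. Networks with given layer spaces form a vector space, since they can be run in parallel.

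### 3.3 Universality Classes and Separation

**Definition 2 (Universality Classes and Entry-wise Separation).** The *universality class* $\mathcal U_\sigma(M_1,\dots,M_d)$ is the closure of the space of networks. If $M_d$ has values in $\mathbb R^X$ and $x\in X$, let $\mathcal F_x$ be the space of $x$-th entries of these networks. The *separation relation of the neuron* $x$ is

$$\rho_x=\{(v,w): f(v)=f(w)\text{ for all }f\in\mathcal F_x\}.$$

We write $\mathcal C_\rho$ for the continuous functions that are constant on the classes of a relation $\rho$.

The following consequence of the Stone–Weierstrass theorem is proved in Appendix A.

**Lemma 1.** *The class $\mathcal U_\sigma(M_1,\dots,M_d,I)$ is the closure of $\sum_{x\in X}R_G\,\mathcal C_{\rho_x}$.*

We compare a strong form of separation with a weak form of approximation.

**Definition 3 (Interpolation and Explained Variance).** An invariant architecture with class $\mathcal U$ is *interpolating* if, on every finite set, every invariant function agrees with some network. Its *explained variance* in degree $k$ is

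$$\kappa_k(\mathcal U)=\mathbb E_f\Big[1-\inf_{\eta\in\mathcal U}\|f-\eta\|^2_{L^2(\mathbb B)}\Big].$$

Here $\mathbb B$ is the Euclidean unit ball of $V$, and $f$ is uniform on the unit sphere of $\mathcal P_k^G\subseteq L^2(\mathbb B)$.

An interpolating architecture separates all orbits. If $\mathcal U=\mathcal C_G(V)$, then $\kappa_k(\mathcal U)=1$ for all $k$.

**Prior Work.** In this notation, the results whose limits we study are the following.

1. Pacini et al. (2026, Theorem 1): $\mathcal U_\sigma(M_1,\dots,M_d,I,L)=\mathcal C_\rho$, where $\rho$ is the separation relation of the architecture without $L$.
2. Pacini et al. (2026, Theorem 2): let a layer space $M$ containing the identity be appended repeatedly to an architecture. If $d$ and $d+1$ copies give the same entry-wise relations, then $d+1$ copies are universal subject to these relations.
3. Pacini et al. (2025b): each shallow class $\mathcal U_\sigma(M_1,I)$ is cut out of $\mathcal C_G(V)$ by differential equations. Pacini et al. (2026, Remark 2) suggest that general output layers may call for such a description.

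## 4 Interpolation without Universality for Invariant Networks

In this section and in Section 5.1, $m\ge2$, $n\ge3$ and $N=mn$. An input $v\in V=\mathbb R^{n\times m}$ is a cloud whose points $v_1,\dots,v_m$ are its columns, and $G=S_m$ permutes them.

**Example 1 (Sliced Networks).** A *bank* is a tuple $A=(A_1,\dots,A_r)$ of invertible $n\times n$ matrices, called *frames*. Let $Y=[r]\times[n]\times[m]$, with $G$ acting on the last index, and let $X=[r]$, with the trivial action. The layer space $M_1$ has the single generator $v\mapsto(A_1v,\dots,A_rv)\in\mathbb R^Y$. The layer space $M_2$ has one sum-pooling generator $z\mapsto(\sum_a z_{x,i,a})e_x$ for each pair $(x,i)$. Set

$$\mathcal U_A=\mathcal U_\sigma(M_1,M_2,I).$$

The neuron $(x,i,a)\in Y$ identifies $v$ and $w$ when $(A_xv)_{ia}=(A_xw)_{ia}$. For $x\in X$, the space $\mathcal F_x$ is spanned by the constants and the functions $\sum_a\sigma(t(A_xv)_{ia}+s)$. The functions $\sigma(t\,\cdot+s)$ span a dense subspace of $\mathcal C(\mathbb R)$ (Leshno et al., 1993). Hence $(v,w)\in\rho_x$ exactly when each row of $A_xw$ is a rearrangement of the same row of $A_xv$. In other words, neuron $x$ sees the $n$ one-dimensional marginals of the cloud in the frame $A_x$.

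Let $H=(S_m)^n$ permute the entries of each row independently. The classes of $\rho_x$ are the orbits of the group $H_x=A_x^{-1}HA_x$, which contains $G$. By Lemma 1,

$$\mathcal U_A=\overline{\mathcal C_{H_1}(V)+\dots+\mathcal C_{H_r}(V)}.\tag{2}$$

We first show that orthonormal frames approximate very little. Let $\bar v_a=v_a-\frac1m\sum_bv_b$ be the centered points, and define

$$\Sigma_2=\sum_a\bar v_a\bar v_a^\top,\qquad \Sigma_4=\sum_a\|\bar v_a\|^2\,\bar v_a\bar v_a^\top,\qquad \Omega=\Sigma_2\Sigma_4-\Sigma_4\Sigma_2.$$

The entry $f_*=\Omega_{12}$ is an invariant polynomial of degree six.

**Theorem 1.** *Let $r\ge1$ and $Q\in SO(n)^r$.*

1. *We have $\limsup_{k\to\infty}\kappa_k(\mathcal U_Q)\le r/(m!)^{n-1}$.*
2. *If $m\ge4$, then $f_*$ is nonzero and is orthogonal to $\mathcal U_Q$ in $L^2(\mathbb B)$.*

*Proof.* Each $H_x$ acts orthogonally on $V$. Hence $R_{H_x}$ is the orthogonal projection of $L^2(\mathbb B)$ onto the $H_x$-invariant functions. By (2), a function $f$ is orthogonal to $\mathcal U_Q$ as soon as $R_{H_x}f=0$ for all $x$.

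For the first claim, let $\mathcal W=\sum_x\mathcal P_k^{H_x}\subseteq\mathcal P_k^G\cap\mathcal U_Q$. If $f\in\mathcal P_k^G$ is orthogonal to $\mathcal W$, then $\|R_{H_x}f\|^2=\langle f,R_{H_x}f\rangle=0$, so $f$ is orthogonal to $\mathcal U_Q$. Therefore

$$\kappa_k(\mathcal U_Q)=\frac{\dim\mathcal W}{\dim\mathcal P_k^G}\le r\,\frac{\dim\mathcal P_k^H}{\dim\mathcal P_k^G}.$$

By (1), the right side tends to $r|G|/|H|=r/(m!)^{n-1}$.

For the second claim, take the points $(1,0),(1,0),(0,1),(-2,-1)$ in the first two coordinates, with any remaining points at the origin. The upper-left blocks of $\Sigma_2$ and $\Sigma_4$ are $\left(\begin{smallmatrix}6&2\\2&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}22&10\\10&6\end{smallmatrix}\right)$, so $f_*=72-64\ne0$.

The matrix $\Omega$ is skew-symmetric, and $\Omega(Uv)=U\Omega(v)U^\top$ for $U\in O(n)$. With $\bar\Omega=R_H\Omega$, this gives $R_{H_x}\Omega(v)=Q_x^\top\bar\Omega(Q_xv)Q_x$. It suffices to show that $\bar\Omega=0$.

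The group $H$ commutes with centering. So each entry of $\bar\Omega$ is a homogeneous sextic in the centered rows $y_1,\dots,y_n$, symmetric in the entries of each row. It is thus a polynomial in the power sums $p_q(y_i)=\sum_ay_{ia}^q$ with $q\ge2$. Signed permutation matrices $U$ normalize $H$, so they also satisfy $\bar\Omega(Uv)=U\bar\Omega(v)U^\top$.

For $i\ne j$, changes of sign show that $\bar\Omega_{ij}$ is odd in $y_i$ and odd in $y_j$. An odd degree must be at least three, so $\bar\Omega_{ij}=c\,p_3(y_i)p_3(y_j)$. Exchanging rows $i$ and $j$ negates the left side and preserves the right side. Hence $c=0$. ∎

The target $f_*$ does not depend on the frames. No number of orthonormal frames, random or learned, predicts it better than the zero function. Nevertheless, no finite dataset reveals any restriction on these networks.

**Theorem 2.** *Let $r>2N$. The following hold for Haar-almost every $Q\in SO(n)^r$, and also for a dense set of $Q\in SO(n)^r$ with rational entries. Let $f:V\to\mathbb R$ be any bounded invariant function.*

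1. *There are $H_x$-invariant functions $F_x$ with $f=F_1+\dots+F_r$ and $\|F_x\|_\infty\le\|f\|_\infty/(r-2N)$.*
2. *For every finite set $E$, compact set $K$ and $\varepsilon>0$, some sliced network $\eta$ with bank $Q$ satisfies*

$$\eta=f\text{ on }E,\qquad\sup_K|\eta|\le\frac r{r-2N}\|f\|_\infty+\varepsilon.$$

The proofs of this and the remaining theorems are in the appendices.

For a numerical instance, take ten points in $\mathbb R^3$ and $120$ random frames. Any invariant labels in $[-1,1]$ on any finite subset of $\mathbb B$ are fitted exactly by a network bounded by $2+\varepsilon$ on $\mathbb B$. The same networks explain less than $10^{-11}$ of the variance in high degree.

**Remark 1.** For $m\ge4$ and $f=f_*\mathbb 1_{\mathbb B}$, the functions $F_x$ in Theorem 2 cannot all be measurable. Otherwise, integrating against $f_*$ over $\mathbb B$ would give $\|f_*\|^2=0$. Interpolation is unaffected, because it uses only finitely many values of each $F_x$.

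## 5 Limits of Entry-wise Separation

### 5.1 Universal Twins

Theorem 2 excludes criteria based on finitely many outputs. One may still hope for a criterion that uses the entire system of entry-wise relations, including infinite configurations of inputs. The next result excludes every criterion that depends only on the isomorphism type of this system.

**Theorem 3.** *Let $r>2N$. For almost every $Q\in SO(n)^r$, there are a real bank $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ and an additive $G$-equivariant bijection $\Psi:V\to V$ with the following properties.*

1. *The bank $\Lambda$ is universal: $\mathcal U_\Lambda=\mathcal C_G(V)$.*
2. *For every hidden neuron $z\in Y\sqcup X$, the relations of the two architectures satisfy*

$$(v,w)\in\rho_z^Q\iff(\Psi v,\Psi w)\in\rho_z^\Lambda.$$

Any statement expressed through these relations, the group action and addition of inputs has the same truth value for both architectures. Yet one is universal and the other obeys Theorem 1. The example also applies to the depth threshold for equivariant outputs in Prior Work 2.

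**Corollary 1.** *Let $m\ge4$, let $r$ and $Q$ be as in Theorem 2, and let $M=\mathrm{Aff}_G(\mathbb R^X,\mathbb R^X)$. Then $\mathcal U_\sigma(M_1,M_2,M)$ and $\mathcal U_\sigma(M_1,M_2,M,M)$ have the same entry-wise relations. The first class interpolates every equivariant map on every finite set, but all its entries are orthogonal to $f_*$.*

*Proof.* Since $G$ acts trivially on $X$, the first class is $(\mathcal U_Q)^r$, and Theorems 1 and 2 apply to each entry. In particular each entry separates orbits. Each entry of the second class contains $\sigma(t\eta+s)$ for all sliced networks $\eta$, so it separates orbits too. ∎

Thus $d+1$ cannot be replaced by $d$ in Prior Work 2, even under the hypothesis of bounded interpolation.

**Remark 2.** Differential operators do not describe $\mathcal U_Q$ either. Let $v$ have trivial $H_1$-stabilizer, and let $\chi$ be a smooth bump equal to $1$ near $v$ whose support has disjoint $H_1$-translates. For any smooth $f$, the function $\sum_{h\in H_1}(\chi f)\circ h$ lies in $\mathcal U_Q$ and equals $f$ near $v$. Such points $v$ are dense. Hence a linear differential operator with continuous coefficients that annihilates all smooth members of $\mathcal U_Q$ is zero.

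### 5.2 Optimality

We now return to arbitrary groups and layer spaces, and ask how much approximation power interpolation does guarantee.

**Theorem 4.** *Let $G$ be a finite group and $V$ a permutation representation of dimension $N$.*

1. *If $(M_1,I)$ is interpolating, then $\mathcal U_\sigma(M_1,I)=\mathcal C_G(V)$.*
2. *If $(M_1,M_2,I)$ is interpolating and every orbit in its first hidden layer has at most $m$ elements, then*

$$\liminf_{k\to\infty}\kappa_k\big(\mathcal U_\sigma(M_1,M_2,I)\big)\ge m^{-N}.$$

So two hidden layers are needed for our example. Sliced networks with $r=2N+1$ have orbits of size $m$, and their explained variance is asymptotically at most

$$\frac{2N+1}{(m!)^{n-1}}=m^{-(1-o(1))N}\qquad(m,n\to\infty).$$

The exponent in Theorem 4 is therefore asymptotically attained.

**Remark 3.** For fixed $n$, the number of frames in Theorem 2 is optimal up to a constant factor. Suppose $r\le m/2$. Let $h_x\in H_x$ exchange the first $A_x$-coordinates of the points $2x-1$ and $2x$. These involutions commute. Writing $h_T=\prod_{x\in T}h_x$, every $\eta\in\mathcal U_A$ satisfies $\sum_{T\subseteq[r]}(-1)^{|T|}\eta(h_Tv)=0$ by (2). For $T\ne\emptyset$ we have $h_T\notin G$, so $h_Tv\notin Gv$ for generic $v$. The indicator of $Gv$ then cannot be interpolated.

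## 6 Limitations

Our examples use prescribed filters, as Definition 1 allows, and do not address architectures in which every layer space is the full space of equivariant affine maps. The map $\Psi$ is discontinuous and uses the axiom of choice, so Theorem 3 does not exclude criteria that involve the topology of the inputs. Theorem 2 bounds the values of the interpolants but not their width or weights. Finally, for fixed $n$ the leading exponents in Theorems 1 and 4 differ by the factor $1-1/n$.

## 7 Conclusions

The extra layer in separation-constrained universality theorems cannot be replaced by bounded interpolation, or by any exact criterion on the isomorphism type of the entry-wise relations. For sliced networks with random orthonormal frames, adding this layer leaves the set of interpolable datasets unchanged. It nevertheless raises the explained variance from essentially the least possible value to one.

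## Appendix A: Preliminaries

*Proof of Lemma 1.* Let $\eta$ be a network with layer spaces $M_1,\dots,M_d$. Equivariance gives $\sum_{x'\in Gx}\sigma\circ\eta_{x'}=|Gx|\,R_G(\sigma\circ\eta_x)$. Hence the networks ending in $I$ are spanned by the constants and the functions $R_G(\sigma\circ f)$ with $x\in X$ and $f\in\mathcal F_x$.

The space $\mathcal F_x$ is linear and contains the constants. By the density theorem of Leshno et al. (1993) stated in Example 1, the closed span of $\sigma\circ\mathcal F_x$ contains $e^f$ for every $f\in\mathcal F_x$. These exponentials span a unital algebra with separation relation $\rho_x$. By Stone–Weierstrass, the closed span of $\sigma\circ\mathcal F_x$ is $\mathcal C_{\rho_x}$. The claim follows because $R_G$ is continuous. ∎

## Appendix B: Interpolation and Universal Twins

### B.1 Majority Covers

A bank over any field $\mathbb F$ defines groups $H_x$ acting on $\mathbb F^{n\times m}$, as in Example 1. Throughout this appendix, $r>2N$.

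**Definition 4 (Majority Cover).** A *majority cover* for a bank is a family of $G$-invariant sets $D_1,\dots,D_r\subseteq\mathbb F^{n\times m}$ such that:

- (C1) two clouds of $D_x$ in the same $H_x$-orbit are in the same $G$-orbit;
- (C2) every cloud belongs to at least $r-N$ of the sets.

**Lemma 2.** *If a real bank $A$ has a majority cover, both conclusions of Theorem 2 hold for $A$. If the cover consists of Borel sets, then also $\mathcal U_A=\mathcal C_G(V)$.*

*Proof.* Work in the Banach space of bounded $G$-invariant functions with the sup norm. Define

$$T_xf(v)=\frac{\sum_{h\in H_x}\mathbb 1_{D_x}(hv)f(hv)}{\sum_{h\in H_x}\mathbb 1_{D_x}(hv)},\qquad\text{with }0/0=0.$$

Then $T_xf$ is $H_x$-invariant and $\|T_x\|\le1$. By (C1), $T_xf=f$ on $D_x$. By (C2), the operator $T=\sum_xT_x$ satisfies $\|r\,\mathrm{id}-T\|\le2N$. The Neumann series shows that $T$ is invertible with $\|T^{-1}\|\le1/(r-2N)$. Taking $F_x=T_xT^{-1}f$ gives the first conclusion.

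For the second, extend the restriction of $F_x$ to the finite set $H_xE$ to a continuous function with the same bound, and average it over $H_x$. The sum $\tilde f$ of these functions lies in $\mathcal U_A$, equals $f$ on $E$, and is bounded by $r\|f\|_\infty/(r-2N)$.

Choose networks $\eta_j\to\tilde f$. The restrictions of networks to $E$ form a finite-dimensional space, which therefore contains $\tilde f|_E$. Let $P$ be a linear map sending each element of this space to a network that extends it. The networks $\eta_j+P((\tilde f-\eta_j)|_E)$ equal $f$ on $E$ and converge to $\tilde f$, as required.

Finally, suppose the $D_x$ are Borel. Then the operators $T_x$ and $T^{-1}$ preserve Borel functions. Let $\mu$ be a compactly supported signed measure that annihilates $\mathcal U_A$. By (2), its $H_x$-average is zero, so $\mu$ annihilates every bounded Borel $H_x$-invariant function. By the first conclusion it annihilates every bounded Borel $G$-invariant function, and hence, by truncation, all of $\mathcal C_G(V)$. The Hahn–Banach and Riesz theorems give $\mathcal U_A=\mathcal C_G(V)$. ∎

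### B.2 Boosted Frames

A frame whose rows are nearly parallel sees nearly the same marginal $n$ times, and this allows the marginals to be matched up. Orthonormal rows cannot be nearly parallel in Euclidean space, but they can be for a quadratic form with null vectors.

Let $\mathbb F$ be $\mathbb R$ or the $5$-adic field $\mathbb Q_5$, and give $\mathbb F^n$ the maximum norm. For an invertible diagonal matrix $J$, write $\langle u,w\rangle=uJw^\top$ for row vectors $u,w$. A vector $u\ne0$ is *null* if $\langle u,u\rangle=0$. The Cayley map

$$\mathrm{Cay}_J(S)=(1+JS)(1-JS)^{-1}$$

is defined on skew-symmetric matrices $S$ with $\det(1-JS)\ne0$. It is a rational bijection onto the matrices $A$ with $AJA^\top=J$ and $\det(1+A)\ne0$. Its inverse is $A\mapsto J^{-1}(A-1)(A+1)^{-1}$.

**Proposition 1.** *Suppose $J$ has a null vector. There is a nonempty open set of tuples $(S_1,\dots,S_r)$ of skew-symmetric matrices over $\mathbb F$ for which the bank $(\mathrm{Cay}_J(S_x))_x$ has a majority cover by closed sets.*

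*Proof.* We first note that the null vectors are not covered by finitely many hyperplanes. In suitable coordinates the form is $2st+q(u)$, where $q$ is a nonzero quadratic form on $\mathbb F^{n-2}$; this uses $n\ge3$. Every nonzero linear form restricts to a nonzero polynomial in $u$ on the null vectors $(1,-q(u)/2,u)$. A finite product of such polynomials does not vanish identically.

*Step 1: the sets.* Over the algebraic closure of $\mathbb F$, send each cloud with distinct points to its tuple of directions $([v_a-v_b])_{a<b}\in(\mathbb P^{n-1})^{\binom m2}$. Let $Z$ be the Zariski closure of the image, so $\dim Z\le N$. For a row vector $\omega$, let $Z(\omega)$ be the closed set of $\theta\in Z$ with $\omega\theta_{ab}=0$ for some $a<b$.

We choose null vectors $\omega_1,\dots,\omega_r\in\mathbb F^n$ successively so that

$$\dim\bigcap_{x\in T}Z(\omega_x)\le N-|T|\qquad\text{for every }T\subseteq[r].$$

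At each stage, pick one point $\theta$ in each irreducible component of each earlier intersection, including $Z$ itself. By the preceding observation, the next null vector $\omega$ can be chosen with $\omega\theta_{ab}\ne0$ for all these points and all $a<b$. Then $Z(\omega)$ meets each component in a proper closed subset, which has smaller dimension.

In particular, every $\theta\in Z$ lies in at most $N$ of the sets $Z(\omega_x)$. The $\mathbb F$-points of $Z$ form a compact space. On this space, the $(N+1)$-st smallest of the $r$ numbers $\min_{a<b}|\omega_x\theta_{ab}|/\|\theta_{ab}\|$ is continuous and positive, so it is at least some $c>0$. Define the closed $G$-invariant sets

$$D_x=\{v:\ |\omega_x(v_a-v_b)|\ge c\,\|v_a-v_b\|\text{ for all }a,b\}.$$

Property (C2) holds for clouds with distinct points. It holds for all clouds because it is a closed condition.

*Step 2: frames near $\omega_x$ satisfy (C1).* Suppose that each row of $A_x$ is a nonzero multiple of a vector at distance less than $\delta$ from $\omega_x$. Rescaling rows does not change $H_x$, so assume that the rows $u_1,\dots,u_n$ themselves are this close. Below, $o(1)$ tends to zero with $\delta$, uniformly in the clouds. For $v\in D_x$,

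$$u_i(v_a-v_b)=(1+o(1))\,\omega_x(v_a-v_b).\tag{3}$$

Let $v,w\in D_x$ lie in the same $H_x$-orbit. After permuting the points of $w$, we may assume $u_1v=u_1w$. Fix $i$, put $y=u_iv$, and choose a permutation $\pi$ with $(u_iw)_a=y_{\pi a}$. Applying (3) to rows $1$ and $i$ of both clouds gives

$$y_{\pi a}-y_{\pi b}=(1+o(1))(y_a-y_b).$$

Let $a$ lie in a cycle of $\pi$ of length $l\le m$, and put $d_j=y_{\pi^{j+1}a}-y_{\pi^ja}$. Then $d_{j+1}=(1+o(1))d_j$, and so

$$0=\sum_{j=0}^{l-1}d_j=(l+o(1))\,d_0.$$

Since $\mathbb F$ has characteristic zero, this forces $d_0=0$ when $\delta$ is small. Thus $u_iw=u_iv$ for all $i$, and $w=v$.

*Step 3: such frames exist.* Write $\omega=\omega_x$. Choose a null vector $\omega'$ with $\langle\omega,\omega'\rangle=1$ and $\langle e_i,\omega'\rangle\ne0$ for all $i$. Define the boost $B_t$ on row vectors by

$$uB_t=u+(t-1)\langle u,\omega'\rangle\,\omega+(t^{-1}-1)\langle u,\omega\rangle\,\omega'.$$

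It multiplies $\omega$ by $t$ and $\omega'$ by $t^{-1}$, and fixes their orthogonal complement. It therefore preserves the form, and lies in the image of the Cayley map for $t\ne0,-1$. As $|t|\to\infty$, its rows satisfy $t^{-1}e_iB_t\to\langle e_i,\omega'\rangle\omega$. So $B_t$ meets the hypothesis of Step 2 for large $|t|$. That hypothesis is an open condition, which completes the proof. ∎

### B.3 Changing the Field

*Proof of Theorem 3.* Fix a transcendental number $\alpha>0$. Put $J_\pm=\mathrm{diag}(\pm\alpha,1,\dots,1)$ and $W=J_+^{1/2}$. For $Q_x\in SO(n)$, the matrix $WQ_xW^{-1}$ preserves $J_+$. The Cayley map gives a smooth chart of full Haar measure. Hence, for almost every $Q$,

$$WQ_xW^{-1}=\mathrm{Cay}_{J_+}(S_x),$$

where the entries above the diagonal of $S_1,\dots,S_r$ are algebraically independent over $\mathbb Q(\alpha)$. Indeed, the dependent tuples form a countable union of null sets.

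The form $J_-$ has a real null vector. In the open set given by Proposition 1, choose $(S'_x)_x$ whose entries above the diagonal are also algebraically independent over $\mathbb Q(\alpha)$. Set $\Lambda_x=\mathrm{Cay}_{J_-}(S'_x)$. This bank has a closed majority cover, so Lemma 2 gives $\mathcal U_\Lambda=\mathcal C_G(V)$.

By algebraic independence, there is a field isomorphism

$$\tau:\mathbb Q(\alpha,S)\to\mathbb Q(\alpha,S'),\qquad\tau(\alpha)=-\alpha,\quad\tau(S_x)=S'_x.$$

Since the Cayley map is rational, $\tau(WQ_xW^{-1})=\Lambda_x$. Both fields are countable, so $\mathbb R$ has the dimension of the continuum over each. Matching bases gives an additive bijection $\psi:\mathbb R\to\mathbb R$ with $\psi(\lambda t)=\tau(\lambda)\psi(t)$ for all $\lambda\in\mathbb Q(\alpha,S)$ and $t\in\mathbb R$.

Define $\Psi(v)=\psi(Wv)$, applying $\psi$ to each entry. This is an additive $G$-equivariant bijection, and

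$$(\Lambda_x\Psi v)_{ia}=\psi\big(W_{ii}\,(Q_xv)_{ia}\big).$$

So row $i$ of $\Lambda_x\Psi v$ is obtained by applying one fixed bijection of $\mathbb R$ to every entry of row $i$ of $Q_xv$. This preserves, in both directions, equality of entries and equality of rows up to rearrangement. By Example 1, these are the relations of the two hidden layers. ∎

*Proof of Theorem 2.* For almost every $Q$, take $\Lambda$ and $\Psi$ as above. If $(D_x)$ is the majority cover of $\Lambda$, then $(\Psi^{-1}D_x)$ is a majority cover of $Q$, and Lemma 2 applies.

For rational frames, take $\mathbb F=\mathbb Q_5$ and let $J$ be the identity. There is a null vector because $-1$ is a square in $\mathbb Q_5$. Since $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_5$, the rational tuples in the $5$-adic open set of Proposition 1 are dense among real tuples of skew-symmetric matrices. Their Cayley images form a dense set of rational banks $Q\in SO(n)^r$.

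Each such bank has a majority cover over $\mathbb Q_5$. Choose a $\mathbb Q$-linear injection $\mathbb R\to\mathbb Q_5$, which exists because both spaces have the dimension of the continuum. Applied to each entry, it commutes with $G$ and with the groups $H_x$, whose matrices are rational. The preimages of the $5$-adic sets form a real majority cover, and Lemma 2 applies again. ∎

## Appendix C: Optimality

**Lemma 3.** *If $(M_1,\dots,M_d,I)$ is interpolating, there is a neuron $x$ in its last hidden layer such that no nonzero translation of $V$ preserves every function in $\mathcal F_x$.*

*Proof.* Otherwise, choose such a translation vector $w_x\ne0$ for each $x$. Let $\Delta_wf=f(\cdot+w)-f$ and $\Delta=\prod_x\Delta_{w_x}$. Every network is a linear combination of constants and functions $\sigma\circ f$ with $f\in\bigcup_x\mathcal F_x$, so it is annihilated by $\Delta$. The value $\Delta f(v)$ depends on finitely many values of $f$. By interpolation, $\Delta$ annihilates every invariant function.

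However, each $\Delta_{w_x}$ sends nonzero compactly supported functions to nonzero compactly supported functions. So $\Delta$ does not annihilate the invariant function $\mathbb 1_{\mathbb B}$, a contradiction. ∎

*Proof of Theorem 4.* Let $x$ be given by Lemma 3. With one hidden layer, $\mathcal F_x$ consists of affine functions, and they separate the points of $V$. Then $\mathcal C_{\rho_x}=\mathcal C(V)$, and Lemma 1 gives the first claim.

For the second claim, write $\mathcal U=\mathcal U_\sigma(M_1,M_2,I)$ and let $Y$ index the first hidden layer. Consider a triple consisting of linear maps $\ell\in M_1$ and $\phi\in M_2$ and an orbit $O\subseteq Y$. Collecting equal coordinate forms $\ell_y$ gives, for every $\xi:\mathbb R\to\mathbb R$,

$$\sum_{y\in O}\phi_{xy}\,\xi(\ell_y(v))=\sum_{j=1}^{l}c_j\,\xi(\lambda_j(v)).$$

Here $l\le m$, the $c_j$ are nonzero, and the $\lambda_j$ are distinct linear forms. Each function in $\mathcal F_x$ is a constant plus a sum of such expressions. By the choice of $x$, the forms $\lambda_j$ of finitely many triples span $V^*$.

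We claim that the power sums $p_q=\sum_jc_j\lambda_j^q$ lie in $\mathcal C_{\rho_x}$. Let $(v,w)\in\rho_x$. The bias $s$ on $O$ can be varied independently of the other biases, so

$$\sum_jc_j\big[\sigma(t\lambda_j(v)+s)-\sigma(t\lambda_j(w)+s)\big]$$

does not depend on $s$. The same holds for every mollification $\tilde\sigma$ of $\sigma$. Applying $\partial_s\partial_t^q$ at $t=0$ gives $\tilde\sigma^{(q+1)}(s)\,(p_q(v)-p_q(w))=0$. Since $\sigma$ is not a polynomial, the first factor is nonzero for some $\tilde\sigma$ and $s$. This proves the claim.

Choose $v$ such that the values $\lambda_j(v)$ are distinct within each of the finitely many triples. By the Vandermonde determinant, the differentials

$$dp_q(v)=q\sum_jc_j\lambda_j(v)^{q-1}\lambda_j,\qquad1\le q\le l,$$

span the same space as the $\lambda_j$. Hence $N$ of the power sums, say $u_1,\dots,u_N$, have independent differentials at $v$. They are algebraically independent and have degree at most $m$. The algebra $\mathcal A=\mathbb R[u_1,\dots,u_N]$ lies in $\mathcal C_{\rho_x}$, so $R_G\mathcal A\subseteq\mathcal U$ by Lemma 1.

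It remains to bound the loss of dimension under $R_G$. Let $\bar G$ be the image of $G$ in $GL(V)$. Let $g_1=1,\dots,g_t\in\bar G$ represent the distinct tuples $(u_i\circ g)_i$, and let $n_j>0$ be their multiplicities. Choose a linear combination $u$ of the $u_i$ for which the polynomials $u\circ g_j$ are distinct. If $F\in\mathcal A$ satisfies $R_G(u^iF)=0$ for $0\le i<t$, then

$$\sum_{j=1}^tn_j\,(u\circ g_j)^i\,(F\circ g_j)=0\qquad(0\le i<t).$$

This Vandermonde system over the field of rational functions forces $F=0$. So the map $F\mapsto(R_G(u^iF))_{i<t}$ is injective.

It sends polynomials of degree at most $k/m-t$ in $u_1,\dots,u_N$ into $(\mathcal U\cap\mathcal P_k^G)^t$. Since $t\le|\bar G|$, equation (1) gives

$$\dim(\mathcal U\cap\mathcal P_k^G)\ge(1-o(1))\frac{(k/m)^N}{N!\,|\bar G|}=(1-o(1))\,m^{-N}\dim\mathcal P_k^G.$$

Projecting a random target onto $\mathcal U\cap\mathcal P_k^G$ shows that $\kappa_k(\mathcal U)\ge\dim(\mathcal U\cap\mathcal P_k^G)/\dim\mathcal P_k^G$, which proves the second claim. ∎
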